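\documentclass[10pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Worst-case gain of Gaussian message splitting for $K$ user interference channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far message splitting can improve on point-to-point (p2p) codes in the $K$ user SISO Gaussian interference channel (IC) with arbitrary gains. The schemes compared superpose independent Gaussian codebooks, or layers, and use power control, joint decoding and time sharing, without coding across time slots. We first show how to replace any such scheme by one with at most $L$ layers per user. We then construct channels on which the loss of this replacement is asymptotically unavoidable. For both the symmetric rate and the sum rate, the largest gain of unlimited splitting over one layer is a factor of $(1+o(1))\ln K/\ln\ln K$. Over $L=K^{o(1)}$ layers it is $(1+o(1))\ln K/\ln(L\ln K)$. If the SNR is at most $P$ in every slot and the number of users is arbitrary, the largest gain over one layer is $(1+o(1))\ln\ln P/\ln\ln\ln P$ for the whole rate region. For weighted sum rates with unrestricted SNR, it lies between $K/(16(1+\ln K)^2)$ and $K$.
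\end{abstract}

\section{Introduction}
A transmitter which splits its message into layers allows other receivers to decode part of its interference and to treat the rest as noise. This is the idea of the Han-Kobayashi scheme~\cite{HK}. For the two user single-input, single-output (SISO) Gaussian interference channel (IC), Etkin, Tse and Wang showed that two Gaussian layers per user (the ETW scheme) come within one bit of the capacity~\cite{ETW}. With more users, each receiver may want a different part of the same interfering message. Many Gaussian layers are used for this reason in the one-to-many IC~\cite{BPT} and in partial group decoding~\cite{GTW}. The effect of limiting the number of layers was studied for two users with successive decoding in~\cite{Zhao}.

The simple alternative is one point-to-point (p2p) codebook per user. Baccelli, El Gamal and Tse found the region achieved by Gaussian p2p codes under optimal decoding~\cite{BET}. Bae, Lee and Kang~\cite{BLK} combined these codes with TDMA. On the two user symmetric IC, they showed that this p2p scheme is at least as good as the ETW scheme in symmetric rate up to an SNR of 20 dB, and within half a bit of it up to 30 dB. They observed a similar trend for three symmetric users. They proposed the $K$ user asymmetric IC, where multiple splitting is called for, as a further case to compare.

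That channel has too many parameters for a comparison of closed forms, so we ask for the largest ratio over all channels. This is the extremal viewpoint of Chan, Wang and Jafar~\cite{CWJ}. They used a hierarchical network to show that, in a weak interference regime and with finite precision channel knowledge, transmitter cooperation gains $\Theta(\log K)$ in generalized degrees of freedom over treating interference as noise. In the same spirit, optimal power control gains $\Theta(\sqrt K)$ over binary power control~\cite{CPGJ}. These are the closest results we know. Their baselines do not decode interference, and they do not isolate the value of splitting. For our question we know of no earlier general bound better than the factor $K$ given by TDMA.

We show that the answer is $(1+o(1))\ln K/\ln\ln K$ for both the symmetric rate and the sum rate. The upper bound holds for every channel and every SNR, with no additive loss of rate. The matching example also defeats any fixed number of layers, and polynomially many layers are necessary and sufficient for a bounded worst-case loss. A large gain requires an enormous SNR, because the gain is at most $(1+o(1))\ln\ln P/\ln\ln\ln P$ when no slot has SNR above $P$. These results concern Gaussian layers with ordinary time sharing. The upper bounds do not cover coding across slots or interference alignment~\cite{CJ}, and they are not bounds on the capacity.

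Section~\ref{sec:up} defines the schemes and proves the upper bounds. Section~\ref{sec:low} gives the matching channels, and shows that weighted sum rates behave very differently. Section~\ref{sec:con} contains final remarks.

\section{$K$ user SISO Gaussian asymmetric IC}
\label{sec:up}
\subsection{Achievable region of layered Gaussian codes}
Consider the channel
\begin{equation}
Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad i=1,\dots,K,
\end{equation}
where $Z_i\sim\mathcal{CN}(0,1)$. Let $g_{ij}=|h_{ij}|^2$. Power budgets are normalized to one, so $g_{ii}>0$ is the SNR of user $i$. All logarithms are natural.

A \emph{strategy} is a finite set of layers. Layer $\ell$ belongs to one user $j$, and is an independent Gaussian codebook with power $p_\ell>0$ and rate $r_\ell>0$. It reaches receiver $i$ with power $q_{i\ell}=g_{ij}p_\ell$. We write $r(\cT)$ and $q_i(\cT)$ for sums over a set $\cT$ of layers, and $R_j$ and $P_j$ for the total rate and power of user $j$. Receiver $i$ \emph{succeeds} if there is a decoded set $\cD_i$, containing all layers of user $i$, such that
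\begin{equation}
\label{eq:mac}
r(\cT)\le\log\Big(1+\frac{q_i(\cT)}{N_i}\Big)\quad\text{for all }\cT\subseteq\cD_i,
\qquad N_i=1+\sum_{\ell\notin\cD_i}q_{i\ell}.
\end{equation}
The strategy is \emph{feasible} if all receivers succeed. Condition~\eqref{eq:mac} is the union of MAC regions which describes optimal decoding of random codes in~\cite{BET,BEK}. It includes successive and group decoding. Deleting layers or lowering rates preserves success.

\begin{itemize}
\item \textbf{The $L$ layer scheme.} Time is divided into finitely many slots, and each slot uses a feasible strategy with at most $L$ layers per user. Under the \emph{average} constraint, each user has average power at most one. Under the \emph{peak} constraint, it has power at most one in each slot. The region $\cR_L$ consists of the resulting vectors of average rates, and $\cR_\infty=\bigcup_L\cR_L$.
\item \textbf{The worst-case gains.} Let $C^L_{sym}$ and $C^L_{sum}$ be the suprema of $\min_jR_j$ and $\sum_jR_j$ over $\cR_L$. Let $G_{sym}(K,L)$ and $G_{sum}(K,L)$ be the suprema of $C^\infty_{sym}/C^L_{sym}$ and $C^\infty_{sum}/C^L_{sum}$ over channels with at most $K$ users. Our results on these two gains hold under either power constraint. Under the peak constraint, let $G_{reg}(P,L)$ be the infimum of those $G$ for which $\cR_\infty\subseteq G\cR_L$ on every channel, of any size, with $\max_ig_{ii}\le P$.
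\end{itemize}
Under the average constraint, $\cR_1$ contains the p2p scheme of~\cite{BLK} and $\cR_2$ contains the ETW scheme.

We need two facts about~\eqref{eq:mac}. The first is known~\cite{BET,BEK}, and we include its short proof.

\begin{lemma}
\label{lem:own}
Receiver $i$ succeeds if, for some $\cD_i$ containing the layers of user $i$, the inequality in~\eqref{eq:mac} holds for those $\cT\subseteq\cD_i$ which contain a layer of user $i$.
\end{lemma}
\begin{proof}
Let $\cU\subseteq\cD_i$ maximize $f(\cU)=r(\cU)-\log(1+q_i(\cU)/N_i)$. Since $f(\emptyset)=0$, we can choose $\cU$ with no layer of user $i$. For $\cT\subseteq\cD_i\setminus\cU$, the inequality $f(\cT\cup\cU)\le f(\cU)$ is~\eqref{eq:mac} for the decoded set $\cD_i\setminus\cU$.
\end{proof}

For the second, fix a feasible strategy, its decoded sets, and $0<\eps\le1/20$. Define
\begin{equation}
z_{i\ell}=\log\frac{q_{i\ell}}{\eps r_\ell N_i},\qquad \ell\in\cD_i.
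\end{equation}

\begin{lemma}
\label{lem:cum}
We have $z_{i\ell}>1$ for all $\ell\in\cD_i$. For every $z\ge0$, the layers of $\cD_i$ with $z_{i\ell}\le z$ have total rate at most $z/(1-\eps)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:mac}, $r_\ell\le q_{i\ell}/N_i$, so $z_{i\ell}\ge\log(1/\eps)>1$. If $m$ is the total rate in question, then~\eqref{eq:mac} gives $m\le\log(1+\eps me^z)\le z+\eps m$.
\end{proof}

\subsection{Performance comparison of few layers and many layers}
For $L\ge1$ and $H\ge3$, define
\begin{equation}
\Gamma_L(H)=\frac{H}{\log(LH)}.
\end{equation}
This function is continuous, increasing and unbounded in $H$, and it is at most $H$. The next theorem bounds the loss of using $L$ layers in terms of the spread of the users' rates alone.

\begin{theorem}
\label{thm:round}
For every $\eps>0$ there is a constant $A$ with the following property. Let $L\ge1$ and $H\ge3$. Consider a feasible strategy on any channel, and suppose that for some $\rho\ge1$,
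\begin{equation}
\label{eq:spread}
\rho\le\max\{1,R_j\}\le\rho e^H\qquad\text{whenever }R_j>0.
\end{equation}
Then time sharing among feasible strategies with at most $L$ layers per user gives every user $j$ a rate of at least $R_j/((1+\eps)\Gamma_L(H)+A)$, with power at most $P_j$ in every slot.
\end{theorem}

The proof uses randomized rounding with alteration, a standard method for packing problems~\cite{Sri}. Each user samples a few of its layers and resizes them. A resized layer of a high rate user may become undecodable at the receiver of a low rate user. We make this rare by choosing the size at random, and we compensate low rate users by letting them transmit more often.

\begin{proof}
Write $\Gamma=\Gamma_L(H)$ and ignore users with $R_j=0$. We show that for $\eps\le1/20$ there is $\Gamma_0=\Gamma_0(\eps)\ge1$ such that the rates $(1-9\eps)R_j/\Gamma$ are achieved whenever $\Gamma\ge\Gamma_0$. If $\Gamma<\Gamma_0$, we increase $H$ until $\Gamma=\Gamma_0$, which preserves~\eqref{eq:spread}. The theorem then follows by renaming $\eps$. Constants in $O_\eps(\cdot)$ depend only on $\eps$.

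\emph{1) The random strategy.} Let $x_j=\max\{1,R_j\}$ and
\begin{equation}
\eta=\frac{\eps^2}{8},\qquad M=(1-\eps)\log(LH),\qquad c_0=\eta e^{-M},\qquad
\theta(y)=\frac{(1-\eps)^3M}{\eps H+\max\{0,\log(y/\rho)\}}.
\end{equation}
Note that $1\le M\le H$. Put $\theta_j=\theta(x_j)$. The function $\theta$ is nonincreasing, and its maximum $\theta_*$ satisfies $\theta_*\le M/(\eps H)\le1/(\eps\Gamma)$. Also, $\theta_*/(Lc_0)\le\log(LH)/(\eps\eta(LH)^\eps)$ and $LH\ge\Gamma_0$. Hence, for large $\Gamma_0$,
\begin{equation}
\theta_*\le\eta,\qquad\theta_*\le Lc_0.
\end{equation}

Call a layer $\ell$ of user $j$ \emph{usable} if $z_{j\ell}>\eps R_j$ and $p_\ell/r_\ell\le P_j/(\eps R_j)$. By Lemma~\ref{lem:cum}, the first condition excludes rate at most $\eps R_j/(1-\eps)$. The second excludes at most $\eps R_j$. Usable layers therefore carry rate at least $(1-3\eps)R_j$.

Draw one number $c\in[c_0,\eta]$, common to all users, with $\log c$ uniformly distributed. Put $s_j=cR_j$. On its range, $s_j$ has density $1/(Ms)$. Given $c$, user $j$ makes $n_j=\lceil\theta_j/c\rceil\le L$ draws, and all draws are independent. A draw selects the usable layer $\ell$ of user $j$ with probability $\theta_jr_\ell/(n_js_j)$, and selects nothing with the remaining probability. Selecting $\ell$ creates a \emph{copy} of $\ell$, which is a new layer of user $j$ with
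\begin{equation}
\text{rate }s_j\qquad\text{and power }\frac{4s_jp_\ell}{\eps r_\ell}.
\end{equation}
The new strategy consists of the copies.

For every $c$, the copies of a usable layer $\ell$ of user $j$ have expected total rate $\theta_jr_\ell$. All copies of user $j$ together always have rate at most $(\theta_j+c)R_j\le2\eta R_j$. Their power is thus at most $8\eta P_j/\eps^2=P_j$.

\emph{2) A sufficient condition for success.} Fix receiver $i$ and let $y_0=c_0x_i$. Give each $\ell\in\cD_i$, and each of its copies, the \emph{height} $y_\ell=\max\{z_{i\ell},y_0\}$. By Lemma~\ref{lem:cum},
\begin{equation}
\label{eq:cum}
r(\{\ell\in\cD_i:y_\ell\le y\})\le\frac{y}{1-\eps},\qquad y\ge0.
\end{equation}
Let $\cF$ be the set of usable layers in $\cD_i$ which belong to other users, and let $t_k=2^ky_0$. Define three events.
\begin{itemize}
\item $E_1$: the copies of layers outside $\cD_i$ have total received power at most $N_i$.
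\item $E_2$: every copy of a layer $\ell\in\cF$ has rate at most $(1-\eps)y_\ell$.
\item $E_3$: for every $k\ge1$, among the copies of layers in $\cF$ whose height and rate are both at most $t_k$, the total rate minus the largest rate is at most $\eps t_k/4$.
\end{itemize}
We claim that receiver $i$ succeeds on $E_1\cap E_2\cap E_3$, whatever user $i$ draws.

Let $W(y)$ be the total rate of the copies of layers in $\cD_i$ with height at most $y$. It is zero for $y<y_0$. Suppose that $t_{k-1}\le y<t_k$. The total rate minus the largest rate cannot increase on passing to a subset. So by $E_2$ and $E_3$, other users contribute at most $(1-\eps)y+\eps t_k/4\le(1-\eps/2)y$ to $W(y)$. User $i$ contributes only if $y>\eps R_i$, and then at most $2\eta R_i\le\eps y/4$. Therefore
\begin{equation}
\label{eq:W}
W(y)\le y,\qquad y\ge0.
\end{equation}

Take the copies of layers in $\cD_i$ as the decoded set. By $E_1$, the new noise level is $N'\le2N_i$. A copy of $\ell\in\cD_i$ with rate $s$ is received with power $4N_ise^{z_{i\ell}}\ge2N'se^{z_{i\ell}}$.

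Let $\cT$ be a set of decoded copies which contains a copy of user $i$. Let $\sigma_0$ be the total rate of its members of height $y_0$. List the other members by increasing height, with rates $s^{(n)}$ and heights $y^{(n)}$; for these members the height equals $z_{i\ell}$. Put $\sigma_n=\sigma_{n-1}+s^{(n)}$. By~\eqref{eq:W}, $\sigma_n\le y^{(n)}$, so
\begin{equation}
\label{eq:tel}
\sum_ns^{(n)}e^{y^{(n)}}\ge\sum_n(e^{\sigma_n}-e^{\sigma_{n-1}})=e^{r(\cT)}-e^{\sigma_0}.
\end{equation}
The copy of user $i$ is in the list, since its height exceeds $\max\{1,\eps R_i\}\ge y_0$. If $\sigma_0>0$, then $y_0>1$ by Lemma~\ref{lem:cum}, so $x_i=R_i$ and $\sigma_0\le y_0=c_0R_i\le s_i$. In all cases, the term of this copy in the left side of~\eqref{eq:tel} is at least $\sigma_0e^{\sigma_0}\ge e^{\sigma_0}-1$. Adding the two bounds gives $q_i(\cT)/N'\ge e^{r(\cT)}-1$. Lemma~\ref{lem:own} proves the claim.

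\emph{3) The probability of $E_1$.} The received power in $E_1$ has mean at most $4\theta_*N_i/\eps$. By Markov's inequality, $\Pr(E_1^c)\le4\theta_*/\eps$.

\emph{4) The probability of $E_2$.} Given $c$, a draw of user $j\ne i$ violates $E_2$ only by selecting a layer of $\cF$ with height below $s_j/(1-\eps)$. By~\eqref{eq:cum}, this has probability $\pi\le\theta_*/(1-\eps)^2\le\eps$, so $1-\pi\ge e^{-\pi/(1-\eps)}$. We multiply over draws and apply Jensen's inequality in $c$. With $j$ denoting the owner of $\ell$, this gives
\begin{equation}
-\log\Pr(E_2)\le\frac{1}{1-\eps}\sum_{\ell\in\cF}\theta_jr_\ell\,
\E\Big[\frac{\mathbf 1\{s_j>(1-\eps)y_\ell\}}{s_j}\Big].
\end{equation}
By the density of $s_j$, the expectation is at most $1/((1-\eps)My_\ell)$. It is zero unless $y_\ell\le x_j$, and in that case $y_\ell\le\rho e^H$ and $\theta_j\le\theta(y_\ell)$.

Let $f(y)=\theta(y)/y$ on $[y_0,\rho e^H]$, let $f=f(y_0)$ on $[0,y_0]$, and let $f=0$ beyond $\rho e^H$. This function is nonincreasing. Applying~\eqref{eq:cum} to each set $\{f>t\}$ and integrating over $t$ gives $\sum_{\ell\in\cF}r_\ell f(y_\ell)\le(1-\eps)^{-1}\int_0^\infty f$. We split the integral at $y_0$ and $x_i$ to get
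\begin{equation}
-\log\Pr(E_2)\le\frac{\int_0^\infty f}{(1-\eps)^3M}
\le\frac{\theta_*(1+\log(1/c_0))}{(1-\eps)^3M}+\log\frac1{\phi_i},
\qquad\phi_i=\frac{\eps H+\log(x_i/\rho)}{(1+\eps)H}.
\end{equation}
Since $\log(1/c_0)=M+\log(1/\eta)$, we have $\Pr(E_2)\ge\phi_i-O_\eps(\theta_*)$.

\emph{5) The probability of $E_3$.} Fix $k$ and write $t=t_k$. Let $\Sigma$ be the total rate of the copies counted in $E_3$ for this $k$. Given $c$, it is a sum of independent nonnegative terms, one for each draw. By~\eqref{eq:cum}, its mean is at most $2\theta_*t\le\eps t/16$. Its variance is at most
\begin{equation}
v(c)=\sum_{\ell\in\cF:\,y_\ell\le t}\theta_jr_\ell s_j\mathbf 1\{s_j\le t\}.
\end{equation}
By the inequalities of Markov and Chebyshev, $\alpha(c)=\Pr(\Sigma>\eps t/8\mid c)$ is at most $16\theta_*/\eps$ and at most $256v(c)/(\eps t)^2$.

We now use the stopping argument of Hoffmann-J{\o}rgensen~\cite{HJ}. Suppose that $\Sigma$ minus its largest term exceeds $\eps t/4$, and stop when the partial sum first exceeds $\eps t/8$. The later terms then also sum to more than $\eps t/8$. By independence, this has conditional probability at most
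\begin{equation}
\alpha(c)^2\le\frac{2^{12}\theta_*v(c)}{\eps^3t^2}.
\end{equation}
The density of $s_j$ gives $\E[s_j\mathbf 1\{s_j\le t\}]\le\min\{t,\rho e^H\}/M$. So $\E v(c)\le2\theta_*t\min\{t,\rho e^H\}/M$, and
\begin{equation}
\Pr(E_3^c)\le\frac{2^{13}\theta_*^2}{\eps^3M}\sum_{k\ge1}\min\Big\{1,\frac{\rho e^H}{t_k}\Big\}.
\end{equation}
The sum is at most $2+\log_2(e^H/c_0)=O_\eps(H)$, and $\theta_*H/M\le1/\eps$. Hence $\Pr(E_3^c)=O_\eps(\theta_*)$.

\emph{6) The achieved rates.} We have $\phi_i\ge\eps/(1+\eps)$ and $\theta_*\le1/(\eps\Gamma_0)$. For large $\Gamma_0$, steps 3 to 5 therefore give $\Pr(E_1\cap E_2\cap E_3)\ge(1-\eps)\phi_i$.

Delete the copies of every user for which this event fails. The remaining strategy is feasible. Given $c$, the event for user $i$ is independent of its own draws, whose expected rate is at least $(1-3\eps)\theta_iR_i$ for every $c$. Its expected rate after deletion is at least
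\begin{equation}
(1-3\eps)(1-\eps)\theta_i\phi_iR_i=\frac{(1-3\eps)(1-\eps)^5}{1+\eps}\cdot\frac{R_i}{\Gamma}\ge\frac{(1-9\eps)R_i}{\Gamma}.
\end{equation}
The mean of a bounded random vector in $\mathbb R^K$ is a finite convex combination of its values, so finitely many slots achieve these rates.
\end{proof}

Taking $L=1$ and $H=3$ gives the following.

\begin{corollary}
There is an absolute constant $A_0$ such that, on every channel, if a single feasible strategy with powers at most one gives all users rate $R$, then $C^1_{sym}\ge R/A_0$.
\end{corollary}

A time sharing scheme may use very unequal rates within a slot, even when its average rates are equal. The next corollary accounts for this.

\begin{corollary}
\label{cor:up}
For every $\eps>0$ there is $A$ such that, for all $L\ge1$ and $H\ge3$, the number $(1+\eps)\Gamma_L(H)+A$ is an upper bound on $G_{sym}(K,L)$ and $G_{sum}(K,L)$ when $H=\log K$, and on $G_{reg}(P,L)$ when $H=\log\log(1+P)$.
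\end{corollary}
\begin{proof}
For $G_{reg}$, every rate in every slot is at most $\log(1+P)=e^H$. Apply Theorem~\ref{thm:round} to each slot with $\rho=1$.

For the other two gains, let $\eps<1$ and let $G$ be the loss factor in Theorem~\ref{thm:round} with $\log(K/\eps)$ in place of $H$. It applies whenever the positive rates are within a factor $K/\eps$ of each other. For the sum rate, delete in each slot the users with less than $\eps/K$ of the sum rate of that slot. This gives $C^L_{sum}\ge(1-\eps)C^\infty_{sum}/G$.

For the symmetric rate, lower the rates so that every user has average rate exactly $R$. Call the rate of a user in a slot small if it is below $\eps R$, large if it is above $KR$, and medium otherwise. Small rates contribute at most $\eps R$ to each average. We form two schemes. The first keeps only the medium rates and applies Theorem~\ref{thm:round} to each slot. The second serves each large rate alone with one layer, for its original duration and with its original power. This fits in the available time, since each user has a large rate for at most a fraction $1/K$ of the time. Using the two schemes in proportion $G:1$ gives every user at least $(1-\eps)R/(G+1)$.

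Finally, $\Gamma_L(\log(K/\eps))\le\Gamma_L(\log K)+\log(1/\eps)$, and we rename $\eps$.
\end{proof}

\section{$K$ user SISO Gaussian IC with nested signal levels}
\label{sec:low}
\subsection{Signal levels occupied by $L$ layers}
A transmitter with many layers can leave many narrow gaps among its signal levels, and weaker users can communicate inside these gaps, as in the one-to-many IC~\cite{BPT}. We first show that a transmitter with $L$ layers occupies at most $L$ solid intervals.

\begin{lemma}
\label{lem:block}
Consider a feasible strategy with at most $L$ layers per user. Let $\Pi=\sum_jP_j$ and $\beta=\log(2+L+\Pi)$. For every user $u$ with $g_{uu}=e^d$, $d>0$, there are at most $L$ disjoint intervals in $[0,d]$, of total length at least $R_u-2L\beta$, with the following property. If another user $v$ has $g_{vv}=e^\delta$ with $\delta>0$ and $g_{vu}=e^{d-x}$, and $[x,x+\delta]$ lies in one of the intervals, then $R_v\le\beta$.
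\end{lemma}
\begin{proof}
For a layer of $u$, let $\tau_\ell=d+\log p_\ell$. For a group $\cT$ of these layers, let $\tau(\cT)=\max_{\ell\in\cT}\tau_\ell$ and $J(\cT)=[\tau(\cT)-r(\cT),\tau(\cT)]$. Scan the layers by decreasing $\tau_\ell$. Add $\ell$ to the current group $\cT$ if $\tau_\ell\in J(\cT)$, and start a new group with $\ell$ otherwise. The final intervals are disjoint and have total length $R_u$.

Fix a final group $\cT$ and write $\tau=\tau(\cT)$. For $y\in J(\cT)$, the set $\cT_y=\{\ell\in\cT:\tau_\ell>y\}$ satisfies
\begin{equation}
\label{eq:solid}
r(\cT_y)\ge\tau-y.
\end{equation}
This is clear if $\cT_y$ is empty or equal to $\cT$. Otherwise, the first layer $\ell$ added after $\cT_y$ has $\tau-r(\cT_y)\le\tau_\ell\le y$.

We have $\tau\le d+\beta$. Condition~\eqref{eq:mac} at receiver $u$ gives $r(\cT)\le\log(1+Le^\tau)\le\max\{\tau,0\}+\beta$. So intersecting $J(\cT)$ with $[0,d]$ removes length at most $2\beta$. These intersections are our intervals.

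Suppose that $[x,x+\delta]\subseteq J(\cT)$, and put $y=x+\log N_v\ge x$. If $y>\tau$, then $N_v>e^\delta$ and $R_v\le\log(1+\Pi)\le\beta$. Otherwise $y\in J(\cT)$. Each layer of $\cT_y$ reaches receiver $v$ with power $e^{\tau_\ell-x}>N_v$, so it belongs to $\cD_v$. Applying~\eqref{eq:mac} to $\cT_y$ together with the layers of $v$ gives
\begin{equation}
R_v+r(\cT_y)\le\log\big(1+(\Pi+L)e^{\tau-y}\big)\le\tau-y+\beta.
\end{equation}
By~\eqref{eq:solid}, $R_v\le\beta$.
\end{proof}

By concavity, the time average of $\beta$ is at most $\log(2+L+K)$ under either power constraint.

\subsection{The symmetric rate and the sum rate}
Fix integers $S\ge2$ and $w\ge2$. Let
\begin{equation}
B=w^2LS,\qquad d_k=B^{S+3-k},\quad k=0,\dots,S+1.
\end{equation}
We build a tree in which a node $v$ of depth $k$ has an interval $[a_v,a_v+d_k]$. The root has $[0,d_0]$. For $k\le S$, cut the interval into $B$ cells of length $d_{k+1}$, numbered $0,\dots,B-1$ from the bottom. Cells whose number is divisible by $w$ are \emph{gaps}. Each gap is the interval of $w$ different children. Thus the lengths of the children add up to the length of their parent. In particular, nodes none of which is an ancestor of another have total length at most $d_0$.

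A user is a pair $(v,m)$, where $v$ has depth $k\in\{1,\dots,S\}$ and $m\in\{1,\dots,B^{S-k}\}$ is a \emph{color}. There are $K=SB^S$ users. The gains into the receiver of $(v,m)$ are as follows.
\begin{enumerate}
\item The gain from its own transmitter is $e^{d_k}$.
\item The gain from every user of depth $k$ with a color other than $m$ is $e^{d_k}$.
\item The gain from every user at an ancestor $u$ of depth $k'<k$ is $e^{d_{k'}-(a_v-a_u)}$.
\end{enumerate}
All other gains are zero. The purpose of the colors is to make the average rates equal.

\begin{theorem}
\label{thm:tree}
On this channel, under either power constraint,
\begin{equation}
KC^\infty_{sym}\ge\Big(1-\frac1w\Big)Sd_0,\qquad C^L_{sum}\le\Big(1+\frac4w\Big)d_0.
\end{equation}
Hence both $C^\infty_{sym}/C^L_{sym}$ and $C^\infty_{sum}/C^L_{sum}$ are at least $S(w-1)/(w+4)$.
\end{theorem}
\begin{proof}
\emph{1) Many layers.} Use $B^{S-1}$ equal slots. At each depth, let the colors be active one at a time in cyclic order. An active user at a node $u$ of depth $k$ sends one layer for each of its cells $[x,x+\delta]$ which is not a gap. This layer has rate $\delta$ and power $(e^{x+\delta}-e^x)e^{-a_u-d_k}$. The total power is at most one.

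An active receiver at node $v$ hears only its own transmitter and one user at each ancestor other than the root. The layer of a cell $[x,x+\delta]$ arrives with power $(e^{x+\delta}-e^x)e^{-a_v}$. The cells heard have disjoint interiors. None of them overlaps the lowest cell of $v$, which is a gap of some length $\delta_v\ge1$. So for a cell with $x>a_v$, the noise and all lower cells together have power at most
\begin{equation}
1+e^{x-a_v}-(e^{\delta_v}-1)\le e^{x-a_v}.
\end{equation}
The receiver can therefore decode all cells above $a_v$ successively from the top, and these include its own. Each user has average rate $(1-1/w)d_k/B^{S-k}=(1-1/w)B^3$, which proves the first bound.

\emph{2) Only one color matters with $L$ layers.} Fix a feasible strategy with at most $L$ layers per user, and note that $\beta>1$. At a depth $k$ which has layers, choose a layer with the smallest $p_\ell/r_\ell$, and let $i$ be its owner. This layer has $r_\ell\le q_{i\ell}/N_i$. Every layer of another color at depth $k$ reaches receiver $i$ with the same gain, so it satisfies the same inequality. Those outside $\cD_i$ thus have total rate at most one. Those in $\cD_i$ have total rate at most $\log(1+\Pi e^{d_k})\le d_k+\beta$.

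Keep only the color of $i$ at depth $k$, and any one color at a depth without layers. The rate discarded is at most $2d_0/B+2S\beta$. One user remains at each node of depth $1,\dots,S$, and there are at most $2B^S$ such nodes.

\emph{3) The remaining users.} For such a node $u$ of depth $k$, shift the intervals of Lemma~\ref{lem:block} by $a_u$. Mark each child of $u$ whose interval lies in one of them. A subinterval of length $\lambda$ contains at least $\lambda/(wd_{k+1})-2$ gaps, and each gap carries $w$ children. Since $Lwd_{k+1}=d_k/(wS)$, the total length $\Lambda_u$ of the marked children satisfies
\begin{equation}
\label{eq:charge}
R_u\le\Lambda_u+\frac{2d_k}{wS}+2L\beta.
\end{equation}
Call a node free if neither it nor any ancestor is marked. By Lemma~\ref{lem:block}, a user at a node which is not free has rate at most $\beta$. No marked child of a free node is an ancestor of another such child, so $\sum_{u\text{ free}}\Lambda_u\le d_0$. The nodes of each depth have total length $d_0$. Summing~\eqref{eq:charge} over free nodes and adding all other users, we obtain
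\begin{equation}
\sum_jR_j\le d_0\Big(1+\frac2w+\frac2B\Big)+6LB^S\beta.
\end{equation}
The time average of $\beta$ is at most $\log(2+L+K)\le(S+1)\log B\le2SB$. The last term therefore averages to at most $12LSd_0/B^2\le3d_0/B$. Since $B\ge4w$, the second bound follows. The two ratios follow from $KC_{sym}\le C_{sum}$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
For every $\eps>0$ there is $A$ with the following property. Let $L\ge1$. Let $G$ be $G_{sym}(K,L)$ or $G_{sum}(K,L)$ with $H=\log K$, or let $G$ be $G_{reg}(P,L)$ with $H=\log\log(1+P)$. If $H\ge3$, then
\begin{equation}
(1-\eps)\frac{H}{\log(LH)}-A\ \le\ G\ \le\ (1+\eps)\frac{H}{\log(LH)}+A.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:up}. For the lower bound, let $\eps<1$ and fix an integer $w\ge10/\eps$. By the choice of $A$, we may assume that $\Gamma_L(H)$, and hence $H$, exceeds any given function of $\eps$. Then
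\begin{equation}
S=\Big\lfloor\frac{H}{\log(w^2LH)}\Big\rfloor-3\ \ge\ \Big(1-\frac\eps2\Big)\Gamma_L(H)-4\ \ge\ 2.
\end{equation}
Since $S\le H$, we have $B^{S+3}\le e^H$. If $H=\log K$, the tree channel has $SB^S\le K$ users. If $H=\log\log(1+P)$, then $d_1+1\le d_0\le\log(1+P)$, so its largest SNR $e^{d_1}$ is at most $P$. In each case Theorem~\ref{thm:tree} gives $G\ge S(w-1)/(w+4)\ge(1-\eps/2)S$.
\end{proof}

\begin{corollary}
Let $K\to\infty$. If $L=K^{o(1)}$, then $G_{sym}(K,L)$ and $G_{sum}(K,L)$ are both
\begin{equation}
(1+o(1))\frac{\log K}{\log(L\log K)}.
\end{equation}
For any $L=L(K)$, they stay bounded if and only if $\liminf(\log L/\log K)>0$. For fixed $L$ and $P\to\infty$, we have $G_{reg}(P,L)=(1+o(1))\log\log P/\log\log\log P$.
\end{corollary}

In particular, a common and a private layer have the same worst-case loss as a single layer to first order, however the splitting is optimized.

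With more than two users, structured p2p codes can outperform Gaussian ones~\cite{BET}. They do not escape the lower bound for the sum rate. As in~\cite{BET,BLK}, a sequence of codes is p2p-capacity-achieving if it is reliable on every p2p Gaussian channel whose capacity exceeds its rate.

\begin{corollary}
There are channels with at most $K$ users whose sum capacity is at least $(1-o(1))\log K/\log\log K$ times the largest sum rate of p2p-capacity-achieving codes with power control and time sharing.
\end{corollary}
\begin{proof}
Take $L=1$ and keep only color $1$ in the tree channel. By step 1 of the proof of Theorem~\ref{thm:tree}, the sum capacity is at least $(1-1/w)Sd_0$. Theorem 2 of~\cite{BET} states that a rate pair achieved by p2p-capacity-achieving codes on a two user IC lies in the region of Gaussian p2p codes, that is, it satisfies~\eqref{eq:mac} with one layer per user. By revealing all other signals, we can apply this to each pair of users in each slot. For $L=1$, the interval in Lemma~\ref{lem:block} depends only on the power and rate of $u$. Applying the lemma to each pair thus gives its conclusion for the whole channel, and step 3 bounds the sum rate by $(1+4/w)d_0$. Choose $S$ and $w$ as in Theorem~\ref{thm:main}.
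\end{proof}

\subsection{The weighted sum rate}
The bounds in terms of $K$ do not extend to the whole region. TDMA gives $\cR_\infty\subseteq K\cR_1$, because $R_j\le\log(1+g_{jj})$ throughout $\cR_\infty$. This trivial bound is tight up to logarithmic factors.

\begin{theorem}
For every $K\ge2$ there are a $K$ user channel and positive weights such that, under either power constraint, the largest weighted sum rate in $\cR_\infty$ is at least $K/(16(1+\log K)^2)$ times that in $\cR_1$.
\end{theorem}
\begin{proof}
Now let $d_u=(2K)^{K+2-u}$ for $u=1,\dots,K+1$, and give user $u$ the weight $1/d_u$. Cut $[0,d_u]$ into $2K$ cells of length $d_{u+1}$. Gap $n$ is the cell starting at $2nd_{u+1}$, for $n=0,\dots,K-1$. For each pair $u<v$, choose a gap number $n_{uv}$, and set
\begin{equation}
g_{vu}=e^{d_u-2n_{uv}d_{u+1}},\qquad g_{uv}=0.
\end{equation}
The direct gains are $g_{uu}=e^{d_u}$.

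Let each user $u$ send, for each cell $[x,x+\delta]$ which is not a gap, a layer of rate $\delta$ and power $(e^{x+\delta}-e^x)e^{-d_u}$. At receiver $v$, the cells of $u<v$ are shifted down by $2n_{uv}d_{u+1}$. Those below level zero have total power at most one. Those above level zero lie in $[d_{u+1},d_u]$, and the cells of $v$ lie in $[d_{v+1},d_v]$. For a cell starting at $x>0$, the noise and all lower cells have power at most $K+e^x-e^{d_{v+1}}\le e^x$. Successive decoding gives $R_v=d_v/2$, so the weighted sum rate is $K/2$.

We choose the $n_{uv}$ independently and uniformly. A \emph{run} is a possibly empty set of consecutive gap numbers, and there are at most $K^2$ runs. Call a list of users $v_1>\dots>v_k$ with runs $Q_1,\dots,Q_k$ \emph{admissible} if $n_{v_jv_h}\notin Q_j$ for all $h<j$. With $\xi_j=|Q_j|/K$, a given list is admissible with probability at most $\exp(-\sum_j(j-1)\xi_j)$. There are at most $K^{3k}$ lists of length $k$, and $\sum_{k=1}^KK^{-k}<1$. So we can fix the $n_{uv}$ such that every admissible list satisfies
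\begin{equation}
\sum_{j=1}^k(j-1)\xi_j\le4k\log K.
\end{equation}
The right side is at most $8(k-1)\log K$ for $k\ge2$, and initial parts of admissible lists are admissible. Summation by parts then gives
\begin{equation}
\sum_j\xi_j\le1+8\log K\sum_{n=1}^{K-1}\frac1n\le1+8(1+\log K)\log K.
\end{equation}

Consider a feasible strategy with one layer per user. List the users with rate above $\beta$, and let $Q_j$ be the set of gaps inside the interval which Lemma~\ref{lem:block} gives for $v_j$. By that lemma, the list is admissible. Counting gaps as before gives $R_u/d_u\le\xi_j+2/K+2\beta/d_u$ for $u=v_j$. Unlisted users have $R_u/d_u\le\beta/d_u$. Since $\sum_u2/d_u\le1/K^2$,
\begin{equation}
\sum_u\frac{R_u}{d_u}\le3+8(1+\log K)\log K+\frac{\beta}{K^2}.
\end{equation}
The time average of $\beta$ is at most $\log(K+3)\le K^2$. So the weighted sum rate in $\cR_1$ is at most $8(1+\log K)^2$.
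\end{proof}

\section{Concluding remarks}
\label{sec:con}
We found the worst-case gain of Gaussian message splitting in the symmetric rate and the sum rate, including its leading constant. The observation of~\cite{BLK} that p2p codes lose little extends to arbitrary channels in a precise sense. The loss is a bounded factor when the rates within each slot are comparable, and it grows extremely slowly with the peak SNR. The loss is nevertheless unbounded, and no fixed number of layers removes it.

The constant $A$ in our proofs is large, and our examples need very high SNR. The results therefore describe the growth of the gain, and give no numerical guarantee at 20 or 30 dB. Finding the best constant for strategies with equal rates would be a step toward one. We also leave open the corresponding questions for codes which span several slots and for MIMO IC.

\end{document}
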